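\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\matA}{\mathbf{A}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lu}{\underline{u}}
\newcommand{\ly}{\underline{y}}

\begin{document}

\title{Damped Bargaining Dynamics in Exchange Networks:\\ Eventual Linearity is Generic but Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the edge-balanced dynamics for Nash bargaining on a graph, with a fixed matching and smoothing parameter $\alpha$. Draief and Vojnovi\'c analyzed it on paths, cycles, blossoms and bicycles with unit weights by showing that it eventually becomes linear. We ask whether this happens on general networks, and obtain two contrasting answers. First, for every $\alpha<1/2$ and all but countably many $\alpha<1$, the dynamics is eventually linear on every graph, for almost every choice of initial state and of weights that admit a stable outcome on the matching. The network splits into blocks of seven types: the four known ones and three kinds of pinned cycles. For $\alpha<1/2$, this gives an exact formula for the asymptotic convergence time. Second, for every rational $\alpha<2/3$, there is a fixed bipartite graph with unit weights on which the dynamics simulates a universal computer. Given a rational initial state, it is undecidable whether the dynamics becomes linear, and whether a given player ends up with more than her partner.
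\end{abstract}

\section{Introduction}
\label{sec:intro}

In an exchange network, players sit at the nodes of a graph, each edge carries an amount of wealth, and each player may share the wealth of one incident edge with the player at its other end. A balanced outcome~\cite{R84,CY92,KT08} is one in which no two players prefer to trade with each other instead, and every trading pair divides its wealth by Nash's rule~\cite{N50}, with outside options given by the rest of the network. The edge-balanced dynamics of Azar et al~\cite{ABCDP09} is a simple model of how players may get there: each pair repeatedly renegotiates, given the current best alternatives of its two members.

This dynamics is piecewise linear, and it passes from one piece to another when a player's best alternative changes. Draief and Vojnovi\'c~\cite{DV12} considered the four elementary graphs in the decomposition of Kleinberg and Tardos (KT)~\cite{KT08}, each in isolation and with unit weights. They found that the best alternatives eventually stop changing, after which the convergence time can be read off an explicit spectrum. They left open how the elementary graphs interact inside a larger network. In particular, it was not known whether eventual linearity is a property of bargaining or only of these four graphs. Convergence does not settle the question, because two alternatives that are tied in the limit may overtake each other forever. Nor can ties be removed by perturbing the weights. We will see that when the balanced outcome is not unique, the dynamics can create ties on an open set of instances.

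In this paper, we show that \emph{eventual linearity is generic on every graph}. This holds for almost all initial states and weights that admit a stable outcome on the given matching, provided that the smoothing parameter $\alpha\in(0,1)$ avoids an explicit countable subset of $[1/2,1)$ (Theorem~\ref{thm:generic}). The outcome need not be unique. The KT list has to be extended by three structures, which we call pinned cycles. For $\alpha<1/2$, the asymptotic convergence time of the network is then exactly that of its slowest structure, for which we give a formula (Theorem~\ref{thm:time}).

We also show that for unit weights, \emph{eventual linearity is undecidable}. For every rational $\alpha<2/3$, among other values, the dynamics on one fixed bipartite graph simulates a universal counter machine, and becomes linear if and only if the machine halts (Theorem~\ref{thm:machine}). Hence the time at which it becomes linear has no computable bound. The same construction shows that no algorithm can tell from the initial state whether a player will end up with more than half of her edge.

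\subsection{Outline of the Paper}
Section~\ref{sec:sys} defines the dynamics and the elementary graphs. Section~\ref{sec:generic} treats generic weights and Section~\ref{sec:unit} treats unit weights. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes. Two computations are deferred to the Appendix.

\section{System and Assumptions}
\label{sec:sys}

\subsection{Nash Bargaining Outcomes on Graphs}

Let $G=(V,E)$ be a finite simple graph with weights $w_e>0$. Fix a maximal matching $M$ with $n\geq1$ edges, which we call \emph{pairs}, and write $i'$ for the partner of a matched player $i$. A \emph{state} is a vector $x\geq 0$ with $x_i+x_{i'}=w_{ii'}$ for every pair and $x_i=0$ for every unmatched player.

The \emph{options} of a matched player $i$ are the edges $ik\in E\setminus M$ and her null option of not trading. The \emph{slack} of the option $e=ik$ is $s_e=x_i+x_k-w_e$, and the slack of the null option is $x_i$. Let $s_i$ be the smallest slack of an option of $i$, so that $x_i-s_i$ is the value of her best alternative. A state is \emph{stable} if all slacks are nonnegative. It is a \emph{balanced outcome} if, in addition, $s_i=s_{i'}$ for every pair. (A matching that is not maximal has no stable state.)

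An \emph{instance} $(w,x)$ consists of weights and a state. It has $|E|+n$ free coordinates, and ``almost every'' refers to Lebesgue measure in these coordinates. There are also $|E|+n$ options, and their slacks determine first $x$ and then $w$. So \emph{the slacks $s_e$ form a linear coordinate system on instances}. We denote by $\Omega$ the set of instances whose weights admit some stable state.

\subsection{Edge-Balanced Dynamics}

For $0<\alpha<1$, the edge-balanced dynamics, in the synchronous form of~\cite{DV12}, is
\begin{equation}
x_i(t+1)=(1-\alpha)x_i(t)+\alpha\Big[x_i(t)+\tfrac12\big(s_{i'}(t)-s_i(t)\big)\Big]_0^{w_{ii'}},
\label{equ:dyn}
\end{equation}
where $[\cdot]_a^b$ denotes truncation to $[a,b]$. A player \emph{settles} on an option $e$ if $s_i(t)=s_e(t)$ for all large $t$. A trajectory is \emph{eventually linear} if every matched player settles and the truncation is eventually inactive. Let $T_0$ be the first time from which all this holds. Keeping one coordinate per pair, we then have
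\begin{equation}
x(t+1)=\big((1-\alpha)\matI+\alpha\matA\big)x(t)+b,\qquad t\geq T_0.
\label{equ:lin}
\end{equation}

In fact, every step of (\ref{equ:dyn}), truncated or not, has the form (\ref{equ:lin}) for one of finitely many choices of $\matA$ and of a vector $b$ depending linearly on $w$. In each case, $2\matA$ is an integer matrix whose absolute row sums are at most $2$. Thus each eigenvalue $\lambda$ of $\matA$ has $|\lambda|\leq1$, and $2\lambda$ is an algebraic integer.

We call $\alpha\in(0,1)$ \emph{admissible} if $\alpha<1/2$ or $4/\alpha$ is not an algebraic integer. This excludes countably many values, of which only $1/2$, $4/7$, $2/3$ and $4/5$ are rational. If $\alpha$ is admissible and $2\lambda,2\lambda'$ are algebraic integers of modulus at most $2$, then
\begin{equation}
(1-\alpha+\alpha\lambda)+(1-\alpha+\alpha\lambda')\neq0,
\label{equ:adm}
\end{equation}
since otherwise $4/\alpha=4-2\lambda-2\lambda'$ would be an algebraic integer not exceeding $8$.

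\subsection{Convergence}

Convergence to a balanced outcome is known~\cite{ABCDP09,BBCKM15}. We need it in the following form.

\begin{lemma}\label{lem:conv}
For almost every instance in $\Omega$, $x(t)$ converges to a balanced outcome $x^*$ in which all slacks are positive.
\end{lemma}

\begin{proof}
Ishikawa~\cite{I76} proved that if $\Gamma$ is a nonexpansive self-map of a compact convex subset of a Banach space and $0<\alpha<1$, then the iterates of $(1-\alpha)\mathrm{Id}+\alpha\Gamma$ converge to a fixed point. This applies to (\ref{equ:dyn}) in the maximum norm, and gives a limit $x^*$.

The weights that admit a state $x^\circ$ with all slacks positive form an open convex set, whose closure contains all weights that admit a stable state. So we may assume that $x^\circ$ exists. Let $U$ be the set of matched players with $s_i(x^*)\leq0$, and suppose $U\neq\emptyset$. If $i\in U$ and $i'\notin U$, then $s_{i'}>s_i$, and the fixed point equation forces $x^*_{i'}=0$, so that $i'\in U$ after all. Hence $U$ is a union of pairs.

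Put $\xi=x^\circ-x^*$ and choose $i\in U$ with $\xi_i=-\max_{j\in U}|\xi_j|$. Take an option $e$ of $i$ with $s_e(x^*)\leq0$. All its matched ends are in $U$, so $s_e(x^\circ)\leq s_e(x^*)\leq0$, a contradiction. Thus all slacks of $x^*$ are positive. In particular $0<x_i^*<w_{ii'}$, and the fixed point equation gives $s_i=s_{i'}$.
\end{proof}

The \emph{rate of convergence} of a trajectory is $R=-\lim_{t\to\infty} t^{-1}\log\|x(t)-x^*\|$, when this limit exists, and its \emph{convergence time} is $T=1/R$.

\subsection{Blocks and Elementary Graphs}
\label{sec:blocks}

Let $x^*$ be a balanced outcome. An option $e$ of $i$ is \emph{tight for $i$} if $s_e(x^*)=s_i(x^*)$. An edge that is tight for both its ends is a \emph{link}, and any other tight option is an \emph{anchor}. A \emph{block} is a connected component of the graph of pairs and links, together with the anchors of its players. All players of a block have the same slack $\sigma$, the \emph{level} of the block. If the far end of an anchor is a matched player, then she belongs to a block of strictly lower level.

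Alternating paths and cycles alternate between pairs and links. A \emph{loop} is an alternating path $v_1,v_1',\ldots,v_l,v_l'$, $l\geq1$, whose two ends are linked to the same further player, its \emph{gateway}. A \emph{stem} from a player $a$ is an alternating path $a,v_1,v_1',\ldots,v_r,v_r'$ with $r\geq0$. Its \emph{tip} is $v_r'$, or $a$ if $r=0$. We call a block \emph{elementary} if it is one of the following, and assign to it an \emph{effective length} $L$.

\begin{itemize}
\item {\bf Path}. An alternating path of $r\geq 1$ pairs with an anchor at each end; $L=r+1$.
\item {\bf Cycle}. An alternating cycle of $m\geq2$ pairs; $L=m/2$.
\item {\bf Blossom}. An alternating path of $r\geq1$ pairs with an anchor at one end and a loop of $l$ pairs at the other; $L=\max(l+1,\ r+(l+1)/2)$.
\item {\bf Bicycle}. An alternating path of $r\geq1$ pairs with loops of $l_1$ and $l_2$ pairs at its ends; $L=\max(l_1+1,\ l_2+1,\ r+(l_1+l_2)/2)$.
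\item {\bf Cycle with an anchored stem}. A cycle of $m$ pairs, and a stem of $r$ pairs from one of its players, with an anchor at the tip; $L=m+2r+2$.
\item {\bf Cycle with a looped stem}. The same, with a loop of $l$ pairs in place of the anchor; $L=m+2r+l+1$.
\item {\bf Cycle with an ear}. A cycle in which two distinct players $a,b$ at even distance are joined by an alternating path $a,v_1,v_1',\ldots,v_r,v_r',b$, $r\geq0$, off the cycle. If the two arcs between $a$ and $b$ contain $m_1$ and $m_2$ pairs, then $L=\max(m_1,m_2)+r+1$.
\end{itemize}
The first four are the KT elementary graphs. We call the last three \emph{pinned cycles}.

\section{Edge-Balanced Dynamics for Generic Weights}
\label{sec:generic}

In this section $G$ and $M$ are arbitrary. We prove the following two results.

\begin{theorem}\label{thm:generic}
Let $\alpha$ be admissible. For almost every instance $(w,x(0))\in\Omega$:
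\begin{enumerate}
\item Every block of the limit $x^*$ is elementary.
\item The trajectory is eventually linear.
\item The matrix $\matA$ in (\ref{equ:lin}) is block triangular, with one diagonal block for each block of $x^*$, and all its eigenvalues are cosines of rational multiples of $\pi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:time}
Let $0<\alpha<1/2$. For almost every instance in $\Omega$, there is an integer $d\geq0$ such that, as $t\to\infty$,
$$
\|x(t)-x^*\|=\Theta\Big(t^d\big(1-\alpha+\alpha\cos(\pi/L)\big)^t\Big),
$$
where $L$ is the largest effective length of a block of $x^*$ and the implied constants depend on the instance. In particular, the convergence time is
$$
T=\frac{2}{\alpha\pi^2}L^2\cdot[1+O(1/L^2)].
$$
\end{theorem}

Thus the coupling between blocks can affect the factor $t^d$ and the constants, but not the convergence time. The proofs proceed by induction over the levels. Exceptional instances are shown to be null by changing one slack coordinate at a time.

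\subsection{Reduction to Blocks}

Throughout this section $\alpha$ is admissible.

\begin{lemma}\label{lem:null}
Given a null set of instances, almost every trajectory never visits it.
\end{lemma}

\begin{proof}
Each step applies one of finitely many linear maps to $(w,x)$. These maps are invertible, by (\ref{equ:adm}) with $\lambda=\lambda'$. Hence the preimage of a null set under any number of steps is null.
\end{proof}

The \emph{pattern} of a balanced outcome records which options are tight for which players, and how the levels are ordered. There are finitely many patterns. For a pattern $\Pi$, let $\Omega_\Pi$ be the Borel set of instances whose limit is a balanced outcome with pattern $\Pi$, and for which, at every $t\geq0$, the truncation is inactive and each $s_i(t)$ is attained by an option tight for $i$. By Lemma~\ref{lem:conv}, almost every trajectory enters some $\Omega_\Pi$ and stays there. By Lemma~\ref{lem:null}, it suffices to prove the theorems for almost every point of each $\Omega_\Pi$ of positive measure.

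On $\Omega_\Pi$, put $u_i(t)=x_i(t)-x_i^*$, so that $u_{i'}=-u_i$. A tight option of a player $i$ at level $\sigma$ has slack $\sigma+u_i+u_k$, where $k$ is its far end and $u_k=0$ for a null option. Let $\lu_i$ be the smallest of these values $u_k$. Then (\ref{equ:dyn}) becomes
\begin{equation}
u_i(t+1)=(1-\alpha)u_i(t)+\tfrac{\alpha}{2}\big(\lu_{i'}(t)-\lu_i(t)\big).
\label{equ:reduced}
\end{equation}

An \emph{$e$-line} is a line of instances along which only the slack $s_e$ varies. By Fubini's theorem, a Borel set that meets every $e$-line at most once is null. We will use the following fact.

\begin{quote}
$(*)$ If $e$ is tight for a player of a block $B$, then all points of $\Omega_\Pi$ on one $e$-line have the same sequences $u_k(t)$ for the players $k$ at levels below that of $B$.
\end{quote}

Indeed, the increments of these players are determined by the slacks of their tight options. These options do not include $e$, and their matched ends are again at levels below that of $B$. So their slacks evolve autonomously. Finally, $-u_k(t)$ is the sum of the increments of $x_k$ from time $t$ on.

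\begin{lemma}\label{lem:structure}
If $\Omega_\Pi$ has positive measure, then every block of $\Pi$ is elementary. Moreover, if each player of a block chooses one tight option, then the pairs and the links chosen by both ends form at most one alternating cycle and at most one alternating path.
\end{lemma}

\begin{proof}
Let the block $B$ have $\nu$ pairs. To each tight option $e$ of $B$ associate the linear form
$$
\mathcal L_e(\sigma,\xi)=\sigma+\sum_{j\in e\cap B}\xi_j
$$
on the $(\nu+1)$-dimensional space of all $(\sigma,\xi)$ with $\xi_{j'}=-\xi_j$. Here the null option of $i$ is regarded as the set $\{i\}$. At the level $\sigma$ and at $\xi=u(0)$, the difference $s_e(0)-\mathcal L_e$ is either zero or the deviation $u_k(0)$ of a player at a lower level. Suppose that $\sum_e\gamma_e\mathcal L_e=0$ with some $\gamma_{e_0}\neq0$. By $(*)$, the sum $\sum_e\gamma_es_e(0)$ is then the same at all points of $\Omega_\Pi$ on an $e_0$-line. So there is at most one such point, and $\Omega_\Pi$ is null.

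Hence the forms are independent, and $B$ has at most $\nu+1$ tight options. Also, the forms along an alternating cycle of $m$ pairs add up to $m\sigma$, so $B$ contains at most one alternating cycle.

Let each player choose a tight option. The pairs and the links chosen by both ends split $B$ into alternating cycles and $c$ alternating paths, and use $\nu-c$ links. The $2c$ path ends choose $2c$ further options, all distinct. Therefore $\nu+c\leq\nu+1$, which proves the second assertion. For the first, let the players of the alternating cycle, if there is one, choose its links.

{\bf Case 1}: $c=0$. Then $B$ is a cycle with at most one further tight option. This is an anchor or a chord. A chord joins players at even distance, since otherwise it closes a second alternating cycle. So $B$ is a cycle, or a pinned cycle with $r=0$.

{\bf Case 2}: $c=1$ and there is no cycle. Write the path as $v_1,v_1',\ldots,v_\nu,v_\nu'$. The only other tight options are those chosen by its two ends. As there is no alternating cycle, $v_\nu'$ chooses an anchor or some $v_j'$, and $v_1$ chooses an anchor or some $v_i$. If both choose links and $i>j$, then $v_1,\ldots,v_j',v_\nu',\ldots,v_i$ is an alternating cycle, which is excluded. So $B$ is a path, a blossom or a bicycle.

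{\bf Case 3}: $c=1$ and there is a cycle. Again the only other tight options are those chosen by the ends of the path. Since $B$ is connected, one end is linked to a player $a$ of the cycle. The other end has an anchor, or is linked to the path itself, to $a$, or to another player $b$ of the cycle. No second alternating cycle may arise. So the second and third possibilities give a looped stem, and in the fourth $b$ is at even distance from $a$.
\end{proof}

Let $\Lambda=\{1-\alpha+\alpha\cos(\pi\vartheta):\vartheta\in\mathbb Q\}$. We call a sequence \emph{regular} if, for large $t$, it is a finite linear combination of terms $t^d\mu^t$ with $\mu\in\Lambda$ and integers $d\geq0$. A linear recursion with eigenvalues in $\Lambda$ and regular input has regular solutions. By (\ref{equ:adm}), the elements of $\Lambda$ are nonzero and have distinct moduli. So a regular real sequence is eventually zero or asymptotic to a single term $Ct^d\mu^t$.

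In the next three subsections we fix a block and assume that $u_k(t)$ is regular for all players at lower levels. We show that, outside a null set, all players of the block settle.

\subsection{Path, Cycle, Blossom and Bicycle}
\label{sec:loop}

In a path or a cycle each player has one tight option, and there is nothing to prove. In the other cases we compare two options of a player $a$ by means of a closed alternating walk
$$
a=v_0',\ v_1,v_1',\ \ldots,\ v_{\ell-1},v_{\ell-1}',\ v_\ell=a
$$
with links $e_j=v_{j-1}'v_j$. Put $f_j=u_{v_j}$ and $F_j=f_j+f_{\ell-j}$. Then $F_0=F_\ell=0$, and the vector $F=(F_1,\ldots,F_{\ell-1})$ tends to zero and is \emph{symmetric}, meaning that $F_j=F_{\ell-j}$. Since $s_{e_j}=\sigma+f_j-f_{j-1}$, we have
\begin{equation}
F_j=\sum_{i=1}^j\big(s_{e_i}-s_{e_{\ell+1-i}}\big).
\label{equ:Fslack}
\end{equation}
In particular, $F_1=s_{e_1}-s_{e_\ell}$ compares two options of $a$. If $e_1$ occurs only once in the walk, then adding $\eta$ to $s_{e_1}$ adds $\eta\one$ to $F$, where $\one$ is the all-ones vector.

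Define
$$
\rho_j=(s_{e_j}-s_{v_j})-(s_{e_{j+1}}-s_{v_j'}).
$$
Only players with more than one tight option contribute to $\rho_j$. By (\ref{equ:reduced}),
$$
f_j(t+1)=(1-\alpha)f_j(t)+\tfrac\alpha2\big(f_{j-1}(t)+f_{j+1}(t)+\rho_j(t)\big),
$$
and therefore
\begin{equation}
F(t+1)=\matP F(t)+\sum_{j=1}^{\ell-1}\rho_j(t)\,c_j,\qquad c_j=\tfrac\alpha2(\delta_j+\delta_{\ell-j}).
\label{equ:F}
\end{equation}
Here $\delta_j$ is the $j$-th unit vector, and $\matP$ is the tridiagonal matrix with $1-\alpha$ on the diagonal and $\alpha/2$ next to it. Its eigenvalues $1-\alpha+\alpha\cos(\pi h/\ell)$, $1\leq h<\ell$, lie in $\Lambda$, and $\matP^{\ell-1}$ has positive entries. Let $\theta<1$ be its Perron eigenvalue and $\phi>0$ the corresponding unit eigenvector, so that $\theta^{-t}\matP^t\to\phi\phi^T$. For symmetric $F$ we also have
\begin{equation}
\one^T\matP F=\one^TF-\alpha F_1,\qquad \one^Tc_j=\alpha.
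\label{equ:mass}
\end{equation}

For the walk around a loop, all $\rho_j$ vanish and $F(t)=\matP^tF(0)$. This is the autonomy of loops found in~\cite{DV12}. By (\ref{equ:Fslack}), $\phi^TF(0)\neq0$ almost everywhere. Then $F_1(t)$ eventually has constant sign, so one of the two loop links at the gateway eventually has the smaller slack. This completes the case of blossoms and bicycles.

Some damping is needed even here. For $\alpha=1$ and a loop of three pairs, we get $F_1(t+1)=F_2(t)/2$ and $F_2(t+1)=F_1(t)$, so the sign of $F_1$ alternates forever if $F_1(0)F_2(0)<0$.

\subsection{Cycle with an Ear}
\label{sec:ear}

Consider the walk that leaves $a$ by her cycle link, follows the cycle to $b$, and returns along the ear. Let $F^a$ be its vector, and define $F^b$ with the roles of $a$ and $b$ exchanged. In the interior of the first walk only $b$ has two tight options, and she contributes $\min(F^b_1,0)$. Hence (\ref{equ:F}) gives a closed, order-preserving system
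\begin{equation}
\begin{split}
F^a(t+1)&=\matP_aF^a(t)+\min(F_1^b(t),0)\,c^a,\\
F^b(t+1)&=\matP_bF^b(t)+\min(F_1^a(t),0)\,c^b,
\end{split}
\label{equ:ear}
\end{equation}
where $c^a$ and $c^b$ are vectors of the form $c_j$. Let $\theta$ and $\phi$ belong to $\matP_a$. The sequence $\theta^{-t}\phi^TF^a(t)$ is nonincreasing. Let $\gamma\in[-\infty,\infty)$ be its limit.

If $\gamma<0$, then $\phi^TF^a(t_0)<0$ for some $t_0$, and $F^a(t)\leq\matP_a^{t-t_0}F^a(t_0)<0$ for large $t$. If $\gamma>0$, then $\sum_t\theta^{-t}|\min(F_1^b(t),0)|<\infty$. Iterating (\ref{equ:ear}) and using dominated convergence, we get $\theta^{-t}F^a(t)\to\gamma\phi$, so $F^a(t)>0$ for large $t$.

Adding $\eta>0$ to the initial slack of the cycle link at $a$ adds $\eta\one$ to $F^a(0)$ and leaves $F^b(0)$ unchanged. By monotonicity, it raises $F^a(t)$ by at least $\eta\matP_a^t\one$, and so it raises a finite $\gamma$ by at least $\eta\phi^T\one$. Thus $\gamma=0$ at most once on each such line, and this case is null. Hence $a$ settles, and so does $b$.

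At least one of them settles on the ear. Otherwise $F^a$ and $F^b$ are both eventually negative. Then $\one^TF^a+\one^TF^b$ is eventually a negative constant by (\ref{equ:mass}), whereas both vectors tend to zero.

\subsection{Cycle with a Stem}
\label{sec:stem}

Let $a$ be the player at which the stem meets the cycle. If the stem is looped, take the walk that leaves $a$ by her cycle link $e_1$ and goes around the cycle, out along the stem, around the loop, and back along the stem. By Section~\ref{sec:loop} and Lemma~\ref{lem:null}, we may restrict attention to instances in which a specified loop link at the gateway has the smaller slack for all $t\geq0$. We let the walk return from the loop by that link.

If the stem is anchored, let $z(t)$ be the deviation of the far end of the anchor. It is regular by assumption. We use the same walk, with a fictitious loop of one pair for which $f_{m+r+1}=-z$. The link returning from this pair then has the slack of the anchor, and the link leading to it has that slack minus $2z$. Formula (\ref{equ:Fslack}) remains valid, and so does (\ref{equ:F}) if we put $\rho_{m+r+1}(t)=\frac2\alpha((1-\alpha)z(t)-z(t+1))$.

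In both cases, let $\Delta(t)$ be the slack of the link entering the loop minus that of the link returning from it. The tip contributes $-\Delta$ to $\rho_{m+r}$, and nothing on the way back. The player $a$ contributes $\min(F_1,0)$ to $\rho_m$. For $r=0$ these two contributions add up. Writing $c=c_m$, we obtain
\begin{equation}
F(t+1)=\matP F(t)+\min(F_1(t),0)\,c+g(t),
\label{equ:stem}
\end{equation}
where $g$ is symmetric, regular and tends to zero. By $(*)$ and the autonomy of loops, $g$ is the same at all points under consideration on an $e_1$-line.

The input $g$ may decay more slowly than $\theta^t$ and need not have a fixed sign, so the argument used for an ear does not apply. We use concavity instead.

\begin{lemma}\label{lem:stem}
Let $g$ be symmetric, regular and tend to zero. Let $F$ and $\tilde F$ be symmetric solutions of (\ref{equ:stem}) with $F(t)\to0$ and $\tilde F(0)=F(0)+\eta\one$, $\eta>0$. Then $\tilde F_1(t)\geq0$ for all large $t$.
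\end{lemma}

\begin{proof}
Let $H$ solve the linear recursion $H(t+1)=\matP H(t)+g(t)$ with $H(0)=F(0)+2\eta\one$. Then $H$ is regular and tends to zero, and $F<\tilde F<H$ coordinatewise at all times. Put $D=H-F$. By (\ref{equ:mass}),
$$
\one^TD(t+1)=\one^TD(t)-\alpha H_1(t)+\alpha\max(F_1(t),0).
$$
Since $D(t)\to0$, it follows that
\begin{equation}
0<\one^TD(t)\leq\alpha\sum_{\tau\geq t}H_1(\tau)\qquad\hbox{for every }t.
\label{equ:tail}
\end{equation}
So $H_1$ is not eventually zero, and $H_1(t)\sim Ct^d\mu^t$ with $0<|\mu|<1$. The sum in (\ref{equ:tail}) is asymptotic to $Ct^d\mu^t/(1-\mu)$, which forces $C>0$ and $\mu>0$. Consequently there are $t_0$ and $C_1$ such that
\begin{equation}
H_1(t)>0\quad\hbox{and}\quad D(t+\ell)\leq C_1H_1(t)\one,\qquad t\geq t_0.
\label{equ:compare}
\end{equation}

Let $\beta(t)\in(0,1)$ be the largest $\beta$ with $\tilde F(t)\geq F(t)+\beta D(t)$. Fix $t\geq t_0$ and $\beta=\beta(t)$, and put $Z=\tilde F-F-\beta D$. Then
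$$
Z(\tau+1)=\matP Z(\tau)+\big[\min(\tilde F_1(\tau),0)-(1-\beta)\min(F_1(\tau),0)\big]c.
$$
Suppose that $\tau\geq t$ and $Z(\tau)\geq0$. If $\tilde F_1(\tau)\geq0$, the bracket is nonnegative. If $\tilde F_1(\tau)<0$, then also $F_1(\tau)<0$, and the bracket equals $Z_1(\tau)+\beta H_1(\tau)\geq\beta H_1(\tau)>0$. By induction $Z(\tau)\geq0$ for all $\tau\geq t$. Hence $\beta(\cdot)$ is nondecreasing from $t_0$ on.

If moreover $\tilde F_1(t)<0$, then by (\ref{equ:compare}),
$$
Z(t+\ell)\geq\beta H_1(t)\matP^{\ell-1}c\geq C_2\,\beta D(t+\ell),
$$
where $C_2>0$ does not depend on $t$. That is, $\beta(t+\ell)\geq(1+C_2)\beta(t)$. As $\beta(\cdot)<1$, this can happen for only finitely many $t$.
\end{proof}

We have $F(t)\to0$ at every point of $\Omega_\Pi$. So on each $e_1$-line, Lemma~\ref{lem:stem} applies to every point under consideration except possibly a lowest one. Outside a null set, $a$ therefore settles on the option $e_\ell$, which lies off the cycle, and the whole block settles.

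{\bf Observation}. Pinned cycles cannot be omitted from Theorem~\ref{thm:generic}. Let $G$ be an alternating cycle with one more edge, from $a$ to an unmatched player. Start near a state in which this edge and the unmatched edges of the cycle have the same small positive slack. If $F$ is defined by (\ref{equ:Fslack}), then (\ref{equ:stem}) with $g=0$ is an identity between slacks, whatever the limit is. On the open set where $F(0)>0$, we get $F(t)=\matP^tF(0)\to0$. So the outside option pushes the cycle until the two options of $a$ are exactly tied.

\subsection{Proofs of Theorems~\ref{thm:generic} and~\ref{thm:time}}

Suppose that each player of a block $B$ uses one fixed tight option. Then (\ref{equ:reduced}) is a linear recursion on $B$ with a matrix $(1-\alpha)\matI+\alpha\matA_B$ and with input from lower levels. The following lemma is proved in Section~\ref{sec:eig}.

\begin{lemma}\label{lem:eig}
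If $\Omega_\Pi$ has positive measure, then all eigenvalues of $\matA_B$ are cosines of rational multiples of $\pi$. If $B$ is a pinned cycle, suppose also that some player of the cycle uses an option off the cycle. Then the largest eigenvalue of $\matA_B$ other than $1$ is $\cos(\pi/L)$, where $L$ is the effective length of $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Item 1 follows from Lemma~\ref{lem:structure}. Take the blocks in order of increasing level. If the deviations at lower levels are regular, then by Sections~\ref{sec:loop}--\ref{sec:stem} the next block settles outside a null set. From then on, its deviations obey a linear recursion with regular input and, by Lemma~\ref{lem:eig}, with eigenvalues in $\Lambda$. So they are regular too. This proves item 2 by induction. Item 3 follows from Lemma~\ref{lem:eig}, because a block receives input only from lower levels.
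\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For large $t$ we have $u(t+1)=\matQ u(t)$, where $\matQ=(1-\alpha)\matI+\alpha\matA$. As $\alpha<1/2$, the eigenvalues of $\matQ$ are positive. By Sections~\ref{sec:ear} and~\ref{sec:stem} and Lemma~\ref{lem:eig}, the largest one other than $1$ is $\mu=1-\alpha+\alpha\cos(\pi/L)$. Since $u(t)\to0$, the vector $u(t)$ has no component in the generalized eigenspace of $1$.

Its component in the generalized eigenspace of $\mu$ vanishes only if that of $(\matQ-\matI)u(t)=(\matQ-\matI)x(t)+b$ does. For each of the finitely many linear pieces and each of its eigenvalues $\mu\neq1$, this confines $(w,x(t))$ to a proper subspace. By Lemma~\ref{lem:null}, almost every trajectory avoids these subspaces. The estimate now follows from the Jordan form of $\matQ$, and $T=1/\log(1/\mu)$.
\end{proof}

\section{Edge-Balanced Dynamics for Unit Weights}
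\label{sec:unit}

In this section all weights are $1$ and $M$ is perfect. The \emph{neighbors} of a player are the players adjacent to her other than her partner, and every player will have at least one. The expression in brackets in (\ref{equ:dyn}) is then
$$
\tfrac12+\tfrac12\Big(\min_{k\ \mathrm{neighbor\ of}\ i'}x_k-\min_{k\ \mathrm{neighbor\ of}\ i}x_k\Big),
$$
which lies in $[0,1]$, so it is never truncated. Substituting $x_i(t)=\frac12+\varepsilon(1-\alpha)^ty_i(t)$ with $\varepsilon>0$, we get $y_{i'}=-y_i$ and
\begin{equation}
y_i(t+1)=y_i(t)+\kappa\big(\ly_{i'}(t)-\ly_i(t)\big),\qquad\kappa=\frac{\alpha}{2(1-\alpha)},
\label{equ:y}
\end{equation}
where $\ly_i$ is the smallest \emph{value} $y_k$ of a neighbor of $i$. Any initial values correspond to a state if $\varepsilon$ is small. A trajectory is eventually linear if and only if each $\ly_i$ is eventually attained by a fixed neighbor. Note that if two partners have the same neighbors, then their values are constant.

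We first show that eventual linearity can fail robustly on a small graph.

\begin{proposition}\label{prop:open}
There is a graph with ten players and unit weights on which, for every $0<\alpha<1$, a nonempty open set of initial states gives trajectories that are not eventually linear.
\end{proposition}

\begin{proof}
Take players $1,2,3,c,v$ and their partners. Join $j'$ to $j+1$ for $j=1,2,3$, modulo $3$. Join both $c$ and $c'$ to $1',2',3',v'$, and join $v$ to $1'$ and $2'$. Then $h=|y_c|$ is constant. Start with $y_1,y_2,y_3>h$, $y_v>0$ and $y_1\neq y_2$. In one step, $y_j$ increases by $\kappa(y_{j-1}-h)$ and $y_v$ increases by $\kappa(\max(y_1,y_2)-h)$, so the inequalities $y_j>h$ and $y_v>0$ persist. Hence
$$
y_1(t)-y_2(t)=\mathrm{Re}\big(C(1+\kappa e^{2\pi\mathrm i/3})^t\big)
$$
with $C\neq0$. This takes both signs infinitely often, so $v$ never settles.
\end{proof}

The main result of this section is that the dynamics can carry out any computation.

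\begin{theorem}\label{thm:machine}
Let $\alpha\in(0,1)$ be rational and suppose that $\alpha/(2-2\alpha)$ is not an integer, as is the case if $\alpha<2/3$. For every two-counter machine there are a bipartite graph with unit weights, a perfect matching, a player $v$, and rational initial states $x^N(0)$ computable from $N\in\mathbb N$, such that the following are equivalent:
\begin{enumerate}
\item The machine halts when started with counters $(N,0)$.
\item The trajectory from $x^N(0)$ is eventually linear.
\item Along this trajectory, $\lim_{t\to\infty}x_v(t)>1/2$.
\end{enumerate}
If the machine halts, then $T_0$ is at least its number of steps.
\end{theorem}

There is a two-counter machine for which item 1 is an undecidable property of $N$~\cite{M67}. We therefore have:

\begin{corollary}
For each $\alpha$ as in Theorem~\ref{thm:machine}, there is a fixed bipartite graph with unit weights and a perfect matching, on which items 2 and 3 are undecidable properties of a rational initial state. On this graph, no computable function of the bit length of the initial state bounds $T_0$ for all eventually linear trajectories.
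\end{corollary}

The proof has three parts. A set of registers runs a program, provided that it receives suitable periodic offers. The offers are generated within the network by clocks. Finally, a brake freezes the registers and clocks if the machine halts.

\subsection{Registers}

A \emph{register} is a pair, holding the values $y_j$ and $y_{j'}=-y_j$. A \emph{program} is a finite list of instructions, executed cyclically, each of one of the forms
$$
\mathrm{(I1)}\quad y_j\leftarrow y_j+c,\qquad\qquad\mathrm{(I2)}\quad y_j\leftarrow y_j-\kappa\min(y_k,c).
$$
Here $c$ is rational, and $j$ and $k$ are players of different registers. The next lemma is proved in Section~\ref{sec:program}.

\begin{lemma}\label{lem:program}
Let $\kappa>0$ be rational and not an integer. For every two-counter machine there is a program that simulates one step of the machine in each pass, from rational initial values computable from $N$. All values stay bounded, uniformly in $N$ and in time. One register, with a player $f$, is changed only by the last instruction, which has type (I2) with $j=f$. We have $y_f=0$ until the machine halts, and $y_f=\kappa$ from the end of that pass on.
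\end{lemma}

Join every two players of different registers. Suppose for the moment that each of these players $i$ has one more neighbor, with a prescribed value $o_i(t)$, which we call her \emph{offer}. Let $Y>0$ be a rational bound on the absolute values of all register values and constants of the program, and let $K=(4+2\kappa)Y$.

If all register values lie in $[-K,K]$ and $o_j,o_{j'}\leq-K$, then (\ref{equ:y}) changes $y_j$ by $\kappa(o_{j'}-o_j)$. So in one round we can add any rational constants to any registers and leave the others unchanged. This implements (I1). We implement (I2) in three rounds:
\begin{enumerate}
\item Subtract $3Y$ from $y_k$, which makes $k$ the smallest neighbor of $j$ among the registers.
\item Use the offers $o_j=c-3Y$ and $o_{j'}=-4Y$, and $-K$ for everyone else. In terms of the original $y_k$, we have $\ly_j=\min(y_k,c)-3Y$ and $\ly_{j'}=-4Y$. So $y_j$ changes by $-\kappa(Y+\min(y_k,c))\leq0$.
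\item Add $3Y$ to $y_k$ and $\kappa Y$ to $y_j$.
\end{enumerate}
All register values remain in $[-K,K]$, and $y_f\leq0$ until the end of the halting pass. The offers are negative, rational, independent of $N$, and periodic. By starting each pass with idle rounds, we may assume that the period $P\geq2$ satisfies $2\sin(\pi/P)<\kappa$.

\subsection{Clocks}

A \emph{triangle of height $h\geq0$} at a player $i$ is a new pair whose two members have $i$ as their only neighbor and have values $\pm h$. These values never change, so the triangle contributes the constant $-h$ to the minimum $\ly_i$.

Given a rational $h>0$, we construct a \emph{clock}: a graph with an output player whose value is $-h$ when $t\equiv0\pmod P$ and is positive at all other times. Let
$$
g_0(t)=h\big(1_{t\equiv0}-1/P\big),
$$
and for $j\geq1$ let $g_j$ be the $P$-periodic sequence of mean zero with $g_j(t+1)-g_j(t)=\kappa g_{j-1}(t)$. These sequences are rational, and
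$$
g_d(t)=\frac hP\sum_{\omega^P=1,\ \omega\neq1}\Big(\frac{\kappa}{\omega-1}\Big)^d\omega^t.
$$
If $d$ is a multiple of $4P$, then $(\omega-1)^d=|\omega-1|^d$. So for $t\not\equiv0$,
$$
g_d(0)-g_d(t)\geq\frac hP\Big(\frac{\kappa}{2\sin(\pi/P)}\Big)^d\big(1-\cos(2\pi/P)\big).
$$
Fix such a $d$ for which the right side exceeds $h$.

The clock has a ring of players $1,1',\ldots,d,d'$, with $j'$ joined to $j+1$ modulo $d$. It has triangles of height $0$ at $1$, of height $h/P$ at $1'$, and of height $B$ at each of $2',\ldots,d'$. Put
$$
y_j(t)=B+g_j(t)\quad(1\leq j<d),\qquad y_d(t)=h+g_d(t)-g_d(0),
$$
where the rational $B\geq K$ is so large that $y_j\geq0$ for $j<d$, and $y_d\geq-B$. Then $y_d(t)=h$ for $t\equiv0$, and $y_d(t)<0$ otherwise. Hence
$$
\ly_1=-h\,1_{t\equiv0},\qquad\ly_{1'}=-h/P,\qquad\ly_j=-B-g_{j-1},\qquad\ly_{j'}=-B\qquad(2\leq j\leq d),
$$
and these sequences solve (\ref{equ:y}). The output player is $d'$. Joining her to a register player does not change $\ly_{d'}$, because $B\geq K$. Any other phase is obtained by shifting time.

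For each register player $i$ and each phase $\tau$ modulo $P$, join $i$ to the output of a separate clock with phase $\tau$ and $h=-o_i(\tau)$. The smallest of these outputs at time $t$ is $o_i(t)$. So the resulting network runs the program under (\ref{equ:y}) with no outside input. We call this the \emph{undisturbed run}, and we call the players of the registers and rings \emph{active}. In the undisturbed run, every active player has $\ly_i\leq0$. All values, including those in the triangles, lie in $[-K_1,K_1]$ for some rational $K_1$ independent of $N$.

\subsection{Brake}

Let $K_2=\max(1,\kappa^{-2})K_1$. Add players $a_1,a_2,z,v_1,v_2$ and their partners, all with initial value $0$, and connect them as follows.
\begin{itemize}
\item Add the edges $a_1a_2'$ and $a_2a_1'$, and join $a_1$ and $a_2$ to $f'$. Put triangles of height $0$ at $a_1'$ and $a_2'$.
\item Join $z'$ to $a_1'$, and join $z$ to every active player. Put triangles of height $K_2$ at $z$ and $z'$.
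\item Add the edges $v_1v_2'$ and $v_2v_1'$, and join $v_1$ and $v_2$ to $z$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
As long as the active values lie in $[-K_1,K_1]$, induction on $t$ shows that $A=y_{a_1}=y_{a_2}$, $Z=y_{z'}$ and $W=y_{v_1}=y_{v_2}$ are nonnegative and satisfy
\begin{equation}
\begin{split}
A(t+1)&=A(t)+\kappa\max(A(t),y_f(t)),\\
Z(t+1)&=Z(t)+\kappa\max(A(t)-K_2,0),\\
W(t+1)&=W(t)+\kappa\big(W(t)+\max(W(t),Z(t))\big).
\end{split}
\label{equ:brake}
\end{equation}
The only effect of the new players on an active player $i$ is to replace $\ly_i$ by $\min(\ly_i,-Z)$. So the run is undisturbed while $Z=0$.

{\bf Case 1}: the machine does not halt. Then $y_f\leq0$ and $A=Z=W=0$ at all times, so $x_{v_1}(t)=1/2$. In a clock of phase $0$, the player $d'$ is the unique smallest neighbor of player $1$ when $t\equiv0$, and is not a smallest neighbor otherwise. So the trajectory is not eventually linear.

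{\bf Case 2}: the machine halts after $\tau$ steps. Up to time $\tau P$ the clocks switch as in Case~1, so the trajectory cannot be linear from any earlier time on. At time $\tau P$ we have $y_f=\kappa$. Then $A$ becomes positive and grows by a factor of at least $1+\kappa$ per round.

Let $t_1$ be the first time at which $A>K_2$. Then $Z(t)=0$ for $t\leq t_1$, so the active values are undisturbed up to time $t_1+1$. The map $\min(\cdot,-Z)$ is nondecreasing and $1$-Lipschitz. Therefore the next increment of each active value lies between zero and its undisturbed increment, and these values are still in $[-K_1,K_1]$ at time $t_1+2$. On the other hand,
$$
Z(t_1+2)\geq\kappa\big(A(t_1+1)-K_2\big)\geq\kappa^2K_2\geq K_1.
$$
From time $t_1+2$ on, $z$ is thus a smallest neighbor of every active player. So the active values no longer change, and (\ref{equ:brake}) holds forever.

Now $A>K_2\geq y_f$, so $A$ and $Z$ are $O((1+\kappa)^t)$. Meanwhile $W$ is positive and grows by a factor of at least $1+2\kappa=1/(1-\alpha)$ per round. Eventually $W>Z$, and from then on every minimum in the network is attained by a fixed neighbor. Moreover, $W(t)=C(1-\alpha)^{-t}$ for large $t$, with $C>0$, so $x_{v_1}(t)\to\frac12+\varepsilon C$.

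This proves the theorem with $v=v_1$ and a small rational $\varepsilon$, except that the graph is not bipartite. Replace each player $i$ by two copies $i^+,i^-$ with initial payoff $x_i(0)$. Replace each edge $ik$ by the edges $i^+k^-$ and $i^-k^+$, matched if $ik$ is. The new graph is bipartite, and both copies of $i$ follow the trajectory $x_i(t)$.
\end{proof}

\section{Related Work}
\label{sec:related}

Balanced outcomes and their iterative computation go back to Rochford~\cite{R84} and to Cook and Yamagishi~\cite{CY92}. Kleinberg and Tardos~\cite{KT08} gave a polynomial-time algorithm, in which the four elementary graphs appear. Azar et al~\cite{ABCDP09} proved that edge balancing converges, and Celis, Devanur and Peres~\cite{CDP10} obtained polynomial rates for a class of graphs with unit weights. Bayati et al~\cite{BBCKM15} used the theory of nonexpansive maps to bound the time needed to reach an approximate fixed point. Polynomial rates are also known for two related iterations, a variant of matrix balancing in the maximum norm~\cite{SS17} and Lipschitz learning~\cite{ANP25}. These results bound an error, and do not determine whether the best alternatives stop changing.

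The closest work is that of Draief and Vojnovi\'c~\cite{DV12}. The notion of eventual linearity, the autonomy of loops, and the spectra of the four KT graphs are theirs. Our identity (\ref{equ:F}) extends their observation about loops to walks that pass through other ties. The parity effect that they report for blossoms and bicycles comes from eigenvalues near $-1$, which do not determine the rate when $\alpha<1/2$.

Kanoria et al~\cite{KBBCM09} analyzed a different dynamics level by level along the KT decomposition, and we follow this idea. They assumed a unique balanced outcome with a positive gap, and noted that the gap condition is generic among instances with a unique outcome. For such instances, Theorem~\ref{thm:generic} is close to a combination of~\cite{KBBCM09} and~\cite{DV12}. Its main new content concerns networks with a continuum of outcomes, where the limit depends on the initial state and pinned cycles occur. Proving a generic property along ordered lines is familiar from Hirsch's theory of monotone systems~\cite{H85}, and the quantity $\beta(t)$ in Lemma~\ref{lem:stem} is a standard device for concave operators~\cite{K64}.

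Piecewise linear maps are known to be computationally universal~\cite{KCG94}. Chazelle~\cite{C12} proved a dichotomy in the same spirit as ours: diffusive influence systems can be Turing complete, but are almost surely asymptotically periodic after a perturbation. His simulation also runs at a geometrically shrinking scale, but it uses discontinuous switching rules that can be designed freely. In our setting the rule is fixed and continuous, and only an undirected graph, a matching and an initial state can be chosen. Balaji et al~\cite{BKNPS19} simulated straight-line programs by value iteration, and Varonka and Watanabe~\cite{VW25} found decidable cases of reachability for it. The clearing of scratch registers and the history register in Section~\ref{sec:program} follow Bennett~\cite{B73}.

\section{Conclusion}
\label{sec:conc}

We showed that, for admissible smoothing, the edge-balanced dynamics is eventually linear on almost every instance that admits a stable outcome, so that spectral analysis applies to whole networks. For unit weights and the rational smoothing parameters of Theorem~\ref{thm:machine}, we showed that the same property is undecidable.

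Several questions remain. Theorem~\ref{thm:generic} gives no bound on $T_0$, and it would be interesting to know whether $T_0$ is polynomial with high probability under random perturbations. We do not know whether the theorem holds at the excluded values of $\alpha$, such as $1/2$. Finally, our simulation needs exactly tuned initial states and a graph with many cycles. We do not know whether eventual linearity is decidable on trees.

\section{Appendix}

\subsection{Eigenvalues for a Block}
\label{sec:eig}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
By Lemma~\ref{lem:structure}, the links used by both ends split $B$ into at most one cycle and at most one path. The cycle receives no input from the path, so the spectrum of $\matA_B$ is the union of their spectra. A cycle of $m$ pairs has eigenvalues $\cos(2\pi h/m)$, $0\leq h<m$.

For a path $v_1,v_1',\ldots,v_k,v_k'$, an eigenvector satisfies $2\lambda f_h=f_{h-1}+f_{h+1}$ for $1\leq h\leq k$, with boundary conditions
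$$
f_0=\epsilon f_i,\qquad f_{k+1}=\epsilon'f_{k+1-j}.
$$
Here $\epsilon=1$ if $v_1$ uses the link to $v_i'$, and $\epsilon=-1$ if she uses the link to $v_i$. If her option leads off the path, we take $\epsilon=-1$ and $i=0$, which says that $f_0=0$. We define $\epsilon'$ and $j$ in the same way from the other end. Thus $0\leq i,j\leq k$.

For $\lambda\neq\pm1$, write $\lambda=(\zeta+\zeta^{-1})/2$ and $f_h=C_1\zeta^h+C_2\zeta^{-h}$. The boundary conditions become
\begin{align*}
(1-\epsilon\zeta^i)\big(C_1-\epsilon\zeta^{-i}C_2\big)&=0,\\
(1-\epsilon'\zeta^j)\big(C_2-\epsilon'\zeta^{2k+2-j}C_1\big)&=0.
\end{align*}
A nonzero solution gives a nonzero vector $(f_1,\ldots,f_k)$, since otherwise $f_0=f_1=0$. So $\lambda\neq\pm1$ is an eigenvalue if and only if
$$
(1-\epsilon\zeta^i)(1-\epsilon'\zeta^j)(1-\epsilon\epsilon'\zeta^{2k+2-i-j})=0.
$$
Every such $\zeta$ is a root of unity, which proves the first assertion.

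For the second assertion, the case of a cycle is clear. In all other cases the path covers the block, and the polynomial is as follows, up to a constant factor:
$$
\begin{array}{lll}
\hbox{block}&(\epsilon,i),\ (\epsilon',j)&\hbox{polynomial}\\ \hline
\hbox{path}&(-,0),\ (-,0)&1-\zeta^{2r+2}\\
\hbox{blossom}&(-,0),\ (-,l+1)&(1+\zeta^{l+1})(1-\zeta^{2r+l+1})\\
\hbox{bicycle}&(-,l_1+1),\ (-,l_2+1)&(1+\zeta^{l_1+1})(1+\zeta^{l_2+1})(1-\zeta^{2r+l_1+l_2})\\
\hbox{anchored stem}&(+,m),\ (-,0)&(1-\zeta^m)(1+\zeta^{m+2r+2})\\
\hbox{looped stem}&(+,m),\ (-,l+1)&(1-\zeta^m)(1+\zeta^{l+1})(1+\zeta^{m+2r+l+1})\\
\hbox{ear, used by one end}&(+,m),\ (-,\ell_2)&(1-\zeta^m)(1+\zeta^{\ell_1})(1+\zeta^{\ell_2})\\
\hbox{ear, used by both}&(-,\ell_1),\ (-,\ell_2)&(1-\zeta^m)(1+\zeta^{\ell_1})(1+\zeta^{\ell_2})
\end{array}
$$
In the last two rows, $m=m_1+m_2$ and $\ell_h=m_h+r+1$, with the arcs suitably numbered. In every row, the smallest positive argument of a root is $\pi/L<\pi$.
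\end{proof}

\subsection{Program for a Counter Machine}
\label{sec:program}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Write $\kappa=p/q$ in lowest terms, so that $q\geq2$, and let $\mathcal R=\mathbb Z[1/q]=\mathbb Z[\kappa]$. Write $(\cdot)_+=\max(\cdot,0)$. We build four operations from (I1) and (I2). Each may use its own scratch registers, which are zero before and after it.

{\bf Addition}. Since $(y_k-c)_+=-\min(y_{k'},-c)-c$, and since we may write to either $j$ or $j'$, we can add $\pm\kappa(y_k-c)_+$ to $y_j$. As $y_k=(y_k)_+-(y_{k'})_+$, we can also add $\pm\kappa y_k$. If a quantity can be added and subtracted, then so can $\kappa$ times it: add it to a scratch register, add $\pm\kappa$ times that register to $y_j$, and subtract it from the scratch register again. By repetition, we can add $\gamma(y_k-c)_+$ or $\gamma y_k$ for any $\gamma\in\kappa\mathbb Z[\kappa]=p\mathcal R$.

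{\bf Lookup}. Suppose that $y_k$ lies in a known finite union of disjoint compact intervals with rational endpoints, possibly single points. Let $g$ be a rational constant on each of them. Then we can add $g(y_k)$ to $y_j$. Indeed, for a large integer $h$, the function
$$
h\kappa\Big((y-c)_+-\big(y-c-\tfrac{\gamma}{h\kappa}\big)_+\Big)
$$
rises from $0$ to $\gamma>0$ within a gap that starts at $c$. On the given intervals, $g$ is a constant plus a signed sum of such functions.

{\bf Conditional addition}. Let $\chi\in\{0,1\}$ be a function of a third register that takes finitely many rational values, and let $C$ be a rational bound on $|py_k|$. Put $py_k+(2\chi-1)C$ in a scratch register. Its positive part is $\chi\cdot(py_k+C)$. For $\gamma\in p^2\mathcal R$, add $\gamma/p$ times this positive part to $y_j$, subtract $\gamma C\chi/p$ by a lookup, and clear the scratch register. This adds $\gamma\chi y_k$ to $y_j$.

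{\bf Conditional multiplication}. Let $b>1$ be a power of $q$ with $b\equiv1\pmod{p^4}$. Such powers can be arbitrarily large. For $\beta=b^{\pm1}$, a register $y$ and a scratch register $y^\circ$, the steps
$$
y^\circ\leftarrow y^\circ+p^2y,\qquad y\leftarrow y+\frac{\beta-1}{p^2}\,y^\circ,\qquad y^\circ\leftarrow y^\circ-\frac{p^2}{\beta}\,y
$$
multiply $y$ by $\beta$ and return $y^\circ$ to zero. All three coefficients lie in $p^2\mathcal R$, so the steps can be made conditional on $\chi$.

A step of a two-counter machine depends on its control state and on which counters are zero. It selects a new control state and changes each counter by at most one, never below zero. Number the halting state $-1$ and the other control states by nonnegative integers. We may assume that the machine does not start in state $-1$. We let it move from $-1$ to a new idle state, where it remains.

Between passes, a register $S$ holds the control state, and registers $X_1,X_2$ hold $b^{-n_1},b^{-n_2}$, where $n_1,n_2$ are the counters. A history register $H$, initially zero, lies in $[0,1]$, and a register $J$ is zero. One pass consists of the following steps.
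\begin{enumerate}
\item Add $8(S+1)+4\cdot1_{X_1=1}+2\cdot1_{X_2=1}$ to $J$. This takes three lookups, since $X_i\in[0,\frac12]\cup\{1\}$. Now $J$ is an even integer that determines the step, and $0\leq J\leq b-1$ if $b$ is large.
\item Add the change of control state to $S$ by a lookup from $J$. Update $X_1$ and $X_2$ by multiplications conditional on $J$.
\item Add $J$ to $H$ by a lookup. Now $H\in[J,J+1]$, and these intervals are disjoint for different even $J$. So a lookup from $H$ returns $J$ to zero. Multiply $H$ by $1/b$, which returns it to $[0,1]$.
\item Execute $y_f\leftarrow y_f-\kappa\min(S,0)$, where $y_f$ is initially zero.
\end{enumerate}
At the start of each pass, all values lie in a bounded set that does not depend on $N$. A pass is a fixed finite list of instructions, so the values are uniformly bounded throughout. Step 4 adds $\kappa$ to $y_f$ in the one pass that ends with $S=-1$, if there is such a pass, and does nothing otherwise.
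\end{proof}

\end{document}
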